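# A Sharp Threshold for Data-Driven Control of Directional Missed Discovery Rates in Three-State Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a process alarm, each of $m$ data streams has to be labeled as in control, shifted up or shifted down. When the model is known, the best rule that bounds the two directional missed discovery rates is available. We determine when its performance can be guaranteed from the data. The states of the streams form a stationary Markov chain with an unknown transition matrix $T$ whose entries are bounded below. The two shift distributions are unknown, with bounded exponential moments and mean sizes bounded away from zero. The noise has a known law and may be non-normal and correlated: it is any stationary Markov sequence with a positive density and summable mixing coefficients. For target levels that are attainable with a fixed margin, we find an explicit index $\kappa(T)$ with the following property. A procedure can keep its realized error counts within $o(m)$ of the oracle's targets, uniformly near $T$, if and only if $m\kappa(T)^2\to\infty$. One procedure does so without knowing $T$. When $m\kappa(T)^2$ is below a constant, no procedure does so even in expectation. The index does not depend on the noise, vanishes exactly at singular matrices, and is not determined by the eigenvalues or singular values of $T$.

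**Keywords:** fault classification, hidden Markov models, large-scale testing, minimax lower bounds, non-normal noise, post-signal diagnostics

## 1 Introduction

A production line may be watched by thousands of sensors. When a control chart signals, engineers need to know which data streams are out of control (OC), which remain in control (IC), and in which direction each OC stream has moved. Because overlooked faults are costly, a line of work treats this task as multiple testing with a bound on the missed discovery rate (MDR). See Li et al. (2020), Xiang et al. (2021) and He et al. (2023), and Cai and Sun (2017) for a related screening problem. He et al. (2024) bound the MDRs of positive and negative shifts separately. They model the states by a three-state Markov chain and derive the oracle rule, which minimizes the expected number of false discoveries. Their data-driven version is asymptotically optimal for independent normal noise, under further regularity conditions. They examine correlated and non-normal noise by simulation and leave the non-normal theory open.

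An MDR is a fraction of an unobserved population of faults. A very small shift looks like no shift, so the marginal distribution of the data gives no useful upper bound on the size of that population (compare Genovese and Wasserman 2004). A limit theorem for one fixed model therefore does not say how many streams are needed before the stated MDRs can be trusted. Dependence can help, because even a very weak fault tends to have the neighbors that a fault has.

It is known that a hidden Markov model with a nonsingular transition matrix is identifiable without parametric assumptions (Allman et al. 2009; Gassiat et al. 2016; Alexandrovich et al. 2016). Plug-in testing and classification in hidden Markov models have been studied by Sun and Cai (2009), De Castro et al. (2017), Abraham et al. (2022) and Gassiat et al. (2023). The work closest to ours is that of Abraham et al. (2023, 2025). For two states, they show that the sample size needed to estimate the parameters grows as the inverse fourth power of the second eigenvalue, and they leave larger state spaces open. Pham et al. (2026) allow more states and study nearly coincident Gaussian emissions. In all of these papers the observations are independent given the states.

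In this article, we find the number of streams needed for directional MDR control, up to constants, for each three-state transition matrix $T$ with entries bounded below. Under the conditions of Subsection 2.1, it is $\kappa(T)^{-2}$. The index $\kappa(T)$ is the smallest singular value $\sigma$ of $T$, multiplied by a measure of how differently IC streams and the most similar fault type are surrounded. The required number ranges from $\sigma^{-2}$ to $\sigma^{-4}$ among matrices with identical spectra, so the two-state law does not carry over matrix by matrix. The threshold is the same for every known Markov noise law with a positive density and summable mixing coefficients. With correlated noise, the observations are no longer independent given the states, and our benchmark is the oracle that uses the correlation fully.

Section 2 gives the model, the index, the lower bound and the procedure. Section 3 evaluates the index in examples, and Section 4 discusses limitations. All proofs are in the supplementary file that follows the references.

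## 2 Proposed Methodology

Subsection 2.1 defines what it means to match the oracle. Subsection 2.2 shows when this is impossible. Subsection 2.3 gives a procedure that succeeds in the remaining cases.

### 2.1 Problem Formulation

Let $X_i\in\mathbb R^n$ collect the $n$ post-signal observations of stream $i$, with $n$ fixed. The model is
$$X_i=\mu_i\mathbf 1+\varepsilon_i,\qquad \mu_i\mid\theta\ \sim\ G_{\theta_i}\ \text{independently},\qquad i=1,\dots,m. \tag{1}$$
The states $\theta_i\in\{0,1,-1\}$ form a stationary Markov chain with transition matrix $T=(a_{kl})$ and stationary distribution $\pi$. The distribution $G_0$ is the point mass $\delta_0$, and the noise is independent of $(\theta,\mu)$. The unknown parameter is $P=(T,G_1,G_{-1})$.

A rule $d$ assigns labels $d_i\in\{0,1,-1\}$ using $X=(X_1,\dots,X_m)$ and, possibly, independent randomization. Given levels $\alpha_{\pm1}\in(0,1)$, define
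$$\mathrm{FD}=\sum_{i=1}^m I(\theta_i=0,\ d_i\ne0),\qquad V_k=\sum_{i=1}^m I(\theta_i=k)\{I(d_i\ne k)-\alpha_k\},\quad k=\pm1 .$$
Thus $V_k$ is the number of missed faults of direction $k$ beyond the allowed fraction. The marginal MDRs of He et al. (2024) are $\mathrm{mMDR}_k=\alpha_k+\mathrm EV_k/(m\pi_k)$. Their oracle minimizes $\mathrm{EFD}=\mathrm E(\mathrm{FD})$ subject to $\mathrm{mMDR}_k\le\alpha_k$ for both $k$. We write $\mathrm{EFD}^*$ for this minimum over all rules when $P$ is known.

Fix positive constants $a$, $M$ and $\rho$. We use three conditions.

**(C1)** The noise $(\varepsilon_i)$ is a stationary Markov chain with a known law. The pair $(\varepsilon_1,\varepsilon_2)$ has an everywhere positive density, and the strong mixing coefficients are summable.

**(C2)** All $a_{kl}\ge a$. For $k=\pm1$, $G_k$ is supported on $\{k\mu\ge0\}$, with $\int|\mu|\,dG_k\ge1/M$ and $\int e^{|\mu|/M}dG_k\le2$.

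**(C3)** Some rule, which may depend on $P$, has $\mathrm{mMDR}_k\le\alpha_k-\rho$ for both $k$.

Condition (C1) covers independent normal and $t$ noise, and normal noise with first-order autoregressive correlation between streams. Condition (C2) imposes no smoothness and no minimum size on individual shifts. A condition such as (C3) is needed because the two constraints can be incompatible. Let $\mathcal P$ be the set of models satisfying (C2), and let $\mathcal P_m$ be the subset that also satisfies (C3).

We measure the failure to match the oracle by the *realized excess* and the *marginal excess*,
$$R(d,P)=\mathrm E(\mathrm{FD}-\mathrm{EFD}^*)_++\sum_{k=\pm1}\mathrm E(V_k)_+,\qquad \bar R(d,P)=(\mathrm{EFD}-\mathrm{EFD}^*)_++\sum_{k=\pm1}(\mathrm EV_k)_+ .$$
Jensen's inequality gives $\bar R\le R$. Under our conditions $\mathrm{EFD}^*$ is of order $m$ (Lemma 1). Hence $\bar R=o(m)$ means that $\mathrm{mMDR}_k\le\alpha_k+o(1)$ and $\mathrm{EFD}\le\{1+o(1)\}\mathrm{EFD}^*$. The statement $R=o(m)$ gives the corresponding guarantee for the one diagnosis actually carried out.

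Throughout, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|$ is total variation distance. The positive constants $c$ and $C$ may depend on $a,M,\rho,\alpha_{\pm1}$ and the noise law. They never depend on $m$ or $P$.

### 2.2 The Cost of Matching the Oracle

Let $\ell_k$ and $r_k$ be the probability vectors of $\theta_{i-1}$ and $\theta_{i+1}$ given $\theta_i=k$. That is, $\ell_k(j)=\pi_ja_{jk}/\pi_k$ and $r_k(j)=a_{kj}$. With $\sigma(T)$ the smallest singular value of $T$, define
$$\Delta_k=|\ell_k-\ell_0|+|r_k-r_0|,\qquad \kappa(T)=\sigma(T)\,\min(\Delta_1,\Delta_{-1}). \tag{2}$$
We have $c\sigma^2\le\kappa\le C\sigma$, so $\kappa$ vanishes exactly when $T$ is singular.

The index arises as follows. Suppose that fractions $s_1$ and $s_{-1}$ of the IC streams are relabeled as positive and negative faults of negligible size. The transition matrix can be adjusted so that the law of two adjacent streams is unchanged. The law of three adjacent streams then changes by an amount proportional to $UQ(s)W^\top$, where
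$$U=(\ell_1-\ell_0,\ \ell_{-1}-\ell_0),\qquad W=(r_1-r_0,\ r_{-1}-r_0),\qquad Q(s)=s_0\operatorname{diag}(s)+ss^\top,$$
with $s=(s_1,s_{-1})^\top$ and $s_0=1-s_1-s_{-1}$. The next proposition shows that $\kappa$ measures the least visible relabeling. It holds for relabelings of fixed size, however close $T$ is to a singular matrix.

**Proposition 1.** *Suppose that all entries of $T$ are at least $a$.*

1. *If $|s|\le K$ and $s_0\ge1/K$, then $|UQ(s)W^\top|\ge c_K\,\kappa(T)|s|$, where $c_K>0$ depends only on $a$ and $K$.*
2. *For every $t\in(0,1/8]$, there is an $s$ with $\max_{k=\pm1}|s_k|=t$ such that*
$$|UQ(s)W^\top|\le Ct\,\kappa(T),\qquad \sum_{k=\pm1}|s_k|\Delta_k\le Ct\min(\Delta_1,\Delta_{-1}).$$

Let $\mathcal P_m(T)$ consist of the models in $\mathcal P_m$ whose transition matrix $T'$ satisfies $|T'-T|\le a$ and $\kappa(T)/2\le\kappa(T')\le2\kappa(T)$.

**Theorem 1.** *Assume (C1), $\rho\le\min(\alpha_1,\alpha_{-1})/2$ and $M\ge M_0$, where $M_0$ depends only on $a$, $\alpha_{\pm1}$ and the noise law. For every $m\ge3$ and every $T$ with entries at least $2a$, there are $P,P'\in\mathcal P_m(T)$ such that every rule $d$ satisfies*

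1. $\max\{R(d,P),R(d,P')\}\ge c\min\{m,\ \sqrt m/\kappa(T)\}$;
2. $\max\{\bar R(d,P),\bar R(d,P')\}\ge cm$ *if* $m\kappa(T)^2\le c$.

The two models in the proof give some faults size zero. This is only a convenience: the proof shows that they can be replaced by models with smooth shift densities on the open half-lines. Theorem 1 concerns uniform guarantees, so it does not conflict with limit theorems for a fixed model.

### 2.3 The Data-Driven Procedure

We fit the law of three adjacent streams at low frequencies only. Characteristic-function contrasts were used earlier for translation hidden Markov models by Gassiat and Rousseau (2016).

Let $Y_i$ be the first coordinate of $X_i$, and let $\chi_P$ be the characteristic function of $(Y_1,Y_2,Y_3)$. Choose $\tau>0$ with $\tau^2\le1/(2M^4)$ such that the characteristic function of the corresponding noise coordinates has modulus at least $1/2$ on $[-\tau,\tau]^3$. Let $z_1,z_2,\dots$ be dense in this cube and begin with the 27 points of $\{0,\pm\tau\}^3$. Define
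$$D(P,P')=\sum_{j\ge1}2^{-j}|\chi_P(z_j)-\chi_{P'}(z_j)|.$$
Define $\widehat D(P)$ in the same way, with $\chi_{P'}$ replaced by the empirical characteristic function of the $m-2$ adjacent triples.

Let $\nu_L(P)$ be the law of $(\theta_i,X_{i-L},\dots,X_{i+L})$. The set $\mathcal P$ is compact when the $G_k$ carry the weak topology. Moreover, $\nu_L$ is continuous on $\mathcal P$ in total variation, because translation of a density is continuous in $L^1$.

**Proposition 2.** *Assume (C1). For every $L$ and $\delta>0$ there is a $\delta'>0$ such that, for all $P,P'\in\mathcal P$,*
$$D(P,P')<\delta'\kappa(T)\quad\Longrightarrow\quad\|\nu_L(P)-\nu_L(P')\|\le\delta,$$
*where $T$ is the transition matrix of $P$.*

An *$L$-window rule* labels each stream $L<i\le m-L$ by one fixed randomized function of $(X_{i-L},\dots,X_{i+L})$, and labels the other streams 0. Let $d^{L,P}$ be the window rule that minimizes the false discovery probability under $\nu_L(P)$, subject to the two MDR constraints under $\nu_L(P)$. If the constraints are infeasible, let it be any window rule.

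For each $L$, fix a finite set $\mathcal N_L\subset\mathcal P$ that approximates every $\nu_L(P)$ within $1/L$. Let $L_m$ be the largest $L$ with $L\sum_{l\le L}\#\mathcal N_l\le\sqrt m$. Here and below, take $L=1$ if no value qualifies.

**The Data-Driven Procedure**

1. From a countable dense subset of $\mathcal P$, choose $\widehat P$ with $\widehat D(\widehat P)\le\inf_{\mathcal P}\widehat D+m^{-1/2}$.
2. Let $\widehat L$ be the largest $L\le L_m$ such that every $P'\in\mathcal P$ with $D(P',\widehat P)\le L/\sqrt m$ has $\|\nu_L(P')-\nu_L(\widehat P)\|\le1/L$.
3. Choose $\widetilde P\in\mathcal N_{\widehat L}$ with $\|\nu_{\widehat L}(\widetilde P)-\nu_{\widehat L}(\widehat P)\|\le1/\widehat L$.
4. Return $\widehat d=d^{\widehat L,\widetilde P}$.

The procedure uses no knowledge of $\kappa$. The following theorem is the main result.

**Theorem 2.** *Assume (C1).*

1. *For every sequence $P_m\in\mathcal P_m$ whose transition matrices satisfy $m\kappa(T_m)^2\to\infty$, we have $R(\widehat d,P_m)=o(m)$. In particular,*
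$$\mathrm{mMDR}_k(\widehat d)\le\alpha_k+o(1),\quad k=\pm1,\qquad \mathrm{EFD}(\widehat d)\le\{1+o(1)\}\,\mathrm{EFD}^*.$$
2. *Let $\rho$ and $M$ be as in Theorem 1, and let $T_m$ be any matrices with entries at least $2a$. Then*
$$\inf_d\ \sup_{P\in\mathcal P_m(T_m)}R(d,P)=o(m)\quad\Longleftrightarrow\quad m\,\kappa(T_m)^2\to\infty .$$

For noise that is independent across streams, the conclusion $R(\widehat d,P_m)=o(m)$ holds for any noise density, positive or not. It therefore covers gamma noise, for which He et al. (2024) observed a loss of MDR control by their data-driven procedure.

For smooth independent noise we also obtain a rate. Put $\tilde\kappa(T)=|\ell_1-\ell_{-1}|\,|r_1-r_{-1}|$.

**Theorem 3.** *Suppose that the $\varepsilon_i$ are independent with a common known density $f_0$. Suppose that its derivatives in the direction $\mathbf 1$ satisfy $\int|\partial^jf_0|\le C_0^j\,j!$ for all $j$, as they do for normal and $t$ densities. For every $m\ge3$ there is a rule $\check d$ such that, for all $P\in\mathcal P_m$,*
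$$R(\check d,P)\le\frac{C\sqrt m\,(\log m)^{5/2}}{\min\{\kappa(T),\tilde\kappa(T)\}}.$$

Since always $R\le3m$, this matches Theorem 1 up to the logarithmic factor whenever $\tilde\kappa\ge c\kappa$. That condition holds unless the two fault states have much more similar neighbors than either has with the IC state, because $\tilde\kappa\ge c\sigma(|\ell_1-\ell_{-1}|+|r_1-r_{-1}|)$.

## 3 Numerical Examples

### 3.1 Matrices with the Same Spectrum

Order the states as $(0,1,-1)$. Let $u,v$ be an orthonormal basis of the vectors whose entries sum to zero, and consider
$$T=\tfrac13\mathbf 1\mathbf 1^\top+\tfrac14uu^\top+\delta\,vv^\top,\qquad0<\delta\le\tfrac14 .$$
The eigenvalues and singular values are $1$, $1/4$ and $\delta$ for every choice of $u$.

If $u\propto(2,-1,-1)$, faults cluster while their signs are nearly independent. Then $\kappa\asymp\delta$, and the threshold is $m\gg\delta^{-2}$. If $u\propto(-1,2,-1)$, positive faults cluster while negative faults are scattered among the IC streams. Then $\kappa\asymp\delta^2$, and the threshold is $m\gg\delta^{-4}$.

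### 3.2 Matrices from the Literature

Table 1 evaluates (2) at the three simulation designs of He et al. (2024) and at the matrix they fitted to the Bosch production data.

*Table 1: The index at four transition matrices.*

| Setting | Rows of $T$ | $m$ | $\sigma$ | $\kappa$ | $m\kappa^2$ |
|---|---|---|---|---|---|
| Independent | all entries 1/3 | 3000 | 0 | 0 | 0 |
| Moderate | (.6, .2, .2), (.25, .5, .25), (.25, .25, .5) | 3000 | 0.25 | 0.23 | 161 |
| Strong | (.8, .1, .1), (.15, .7, .15), (.15, .15, .7) | 3000 | 0.55 | 0.97 | 2850 |
| Bosch | (.790, .186, .024), (.426, .530, .044), (.573, .422, .005) | 968 | 0.026 | 0.018 | 0.3 |

In the first design, no number of streams yields a uniform guarantee over our class. The Bosch matrix shows clear clustering but is nearly singular. Our constants are not explicit and this matrix is itself an estimate, so the last row is only indicative. It suggests that MDR statements for those data rest on assumptions about small shifts, with little support from the dependence between streams.

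## 4 Concluding Remarks

Under (C1)–(C3), the single quantity $m\kappa(T)^2$ decides whether the oracle for directional MDR control can be matched uniformly. Normality, independence of the noise and a minimum shift size are all unnecessary above the threshold. The result also covers increases and decreases of scale, $X_i=e^{\mu_i}\varepsilon_i$, when the noise coordinates are independent with a positive symmetric density. Taking logarithms of absolute values reduces that model to (1).

Several questions remain. The procedure involves optimization over $\mathcal P$, and we do not claim that it is computationally efficient. For the marginal excess, we prove impossibility when $m\kappa^2$ is small and possibility when it diverges, but do not settle large bounded values. The rate is undetermined for correlated noise and when $\tilde\kappa\ll\kappa$. Sparse faults, for which $a\to0$, are outside our conditions.

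## Supplementary File: Technical Proofs

### S.1 Notation and Standard Facts

Let $e_k$ be the coordinate vectors, $\Pi=\operatorname{diag}(\pi)$ and $J=\Pi T$. Then $\ell_k=Je_k/\pi_k$ and $r_k=J^\top e_k/\pi_k$. The entries of $\pi$ and $r_k$ are at least $a$, and those of $\ell_k$ are at least $a^2$. Primes mark the quantities of a second model. We use three standard facts.

**Fact A (filter stability).** Consider a hidden Markov model with transition matrix $T$ and likelihood vector $x_i\in[0,\infty)^3\setminus\{0\}$ at site $i$. Let $p_i$ and $q_i$ be the laws of $\theta_i$ given the observations strictly to the left and strictly to the right of $i$. The posterior probability of $\theta_i=k$ is proportional to $p_i(k)q_i(k)x_i(k)/\pi_k$. Also,
$$p_{i+1}=\Phi_i(p_i),\qquad \Phi_i(p)=\frac{\sum_kp(k)x_i(k)\,r_k}{\sum_kp(k)x_i(k)} .$$
By Birkhoff (1957), $\Phi_i$ contracts Hilbert's projective metric by a factor $\gamma<1$ depending only on $a$. On probability vectors with entries at least $a^2/2$, that metric is equivalent to the Euclidean one. So, for such vectors $\tilde p_i$,
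$$\sup_i|\tilde p_{i+1}-\Phi_i(\tilde p_i)|\le\eta\quad\Longrightarrow\quad|\tilde p_i-p_i|\le C(\eta+\gamma^i|\tilde p_1-p_1|).$$
The same holds for $q_i$, with $\ell_k$ in place of $r_k$.

**Fact B (mixing).** The strong mixing coefficient of a pair of independent sequences is at most the sum of their coefficients. It also bounds covariances of bounded variables up to a constant (see Bradley 2005). Under (C1), a sum of at most $m$ uniformly bounded functions of successive windows of length $2L+1$ therefore has variance at most $CmL$.

**Fact C (bounded differences; Paulin 2015).** Let a Markov chain of length $m$ have Dobrushin coefficient at most $1-a$. If $H$ changes by at most $h$ when one coordinate changes, then $\Pr(|H-\mathrm EH|>x)\le2\exp\{-cx^2/(mh^2)\}$.

### S.2 Proof of Proposition 1

Let $F$ have columns $e_k/\pi_k-e_0/\pi_0$ for $k=\pm1$, and put $A=(\mathbf 1,F)$ and $Z=F^\top JF$. Since $\det(\Pi A)=1$, both $A$ and $A^{-1}$ are bounded. We have $U=JF$, $W=J^\top F$ and $\pi^\top F=0$, so
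$$A^\top JA=\begin{pmatrix}1&0\\0&Z\end{pmatrix},\qquad A^\top U=\begin{pmatrix}0\\Z\end{pmatrix},\qquad A^\top W=\begin{pmatrix}0\\Z^\top\end{pmatrix}.$$
It follows that
$$|U|\asymp|W|,\qquad\sigma_{\min}(U)\asymp\sigma_{\min}(W)\asymp\sigma. \tag{S1}$$

*Part 1.* Since $Q=Q(s)$ is symmetric, (S1) gives $|UQW^\top|\ge c\sigma(|UQ|+|WQ|)$. Direct multiplication in $\mathbb R^2$ gives
$$Q\,(e_k-s_k\mathbf 1)=s_0s_ke_k,\qquad k=\pm1 .$$
Hence $(1+2|s|)(|UQ|+|WQ|)\ge s_0|s_k|\Delta_k$ for each $k$, which proves the claim.

*Part 2.* Assume without loss of generality that $\Delta_1\le\Delta_{-1}$. If $\Delta_{-1}=0$, any $s$ will do. Otherwise, let $p$ and $q$ be leading unit right singular vectors of $U$ and $W$. The function
$$p^\top Q(s)q=s_1p_1q_1+s_{-1}\{p_{-1}q_{-1}-s_1(p_1-p_{-1})(q_1-q_{-1})\} \tag{S2}$$
takes opposite values at $(t,0)$ and $(-t,0)$. It therefore vanishes at some $s$ on the connected set $\{\max_{k=\pm1}|s_k|=t\}$. Fix this $s$.

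Put $\vartheta=\Delta_1/\Delta_{-1}$. We claim that $|s_{-1}|\le Ct\vartheta$. This is immediate unless $\vartheta$ is smaller than a fixed constant. By (S1), $|U|\asymp|W|\asymp\Delta_{-1}$. Also $|U||p_1|\le|Ue_1|$ and $|W||q_1|\le|We_1|$. Thus $|p_1|,|q_1|\le C\vartheta$, and $|p_{-1}q_{-1}|\ge1/2$ for small $\vartheta$. The term in braces in (S2) then has modulus at least $1/2-2t\ge1/4$, so $|s_{-1}|\le Ct\vartheta^2$. This proves the claim, and with it the second inequality.

Let $U_0=Upp^\top$ and $W_0=Wqq^\top$. By (S1), $|U-U_0|+|W-W_0|\le C\sigma$. By the choice of $s$, $U_0QW_0^\top=0$. Therefore
$$UQW^\top=(U-U_0)QW^\top+U_0Q(W-W_0)^\top .$$
The matrix $U_0$ is also an orthogonal projection of $U$ from the left, so $|U_0Q|\le|UQ|$. Row $k$ of $Q$ has norm at most $C|s_k|$. Hence
$$|UQW^\top|\le C\sigma(|UQ|+|WQ|)\le C\sigma\sum_{k=\pm1}|s_k|\Delta_k\le Ct\kappa.\qquad\square$$

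### S.3 Proof of Theorem 1

Write $\xi_i=(\theta_i,\mu_i)$.

**Lemma 1.** *Assume (C1). For every $\delta>0$ there is a $K_\delta$ with the following property. For all $P\in\mathcal P$, all $m$ and $j$, and every $[0,1]$-valued function $H$ of $X$ and $(\xi_i)_{i\ne j}$,*
$$\mathrm EH\le\delta+K_\delta\,\mathrm E\{H\,I(\theta_j=0)\}. \tag{S3}$$
*Consequently, for $P\in\mathcal P_m$ we have $\mathrm{EFD}^*\ge cm$, and every rule satisfies*
$$\mathrm EV_k\ge-C\bar R(d,P),\qquad\mathrm E|V_k|\le CR(d,P). \tag{S4}$$

*Proof.* Let $\Lambda_y$ be the likelihood ratio of the noise sequence shifted by $y\mathbf 1$ at site $j$, relative to the unshifted sequence. It exists by positivity, and by the Markov property it involves only site $j$ and its neighbors. The map $y\mapsto\Lambda_y$ is continuous in $L^1$, so $\{\Lambda_y:|y|\le y_0\}$ is uniformly integrable for each $y_0$.

Let $H_0$ be $H$ evaluated with $\mu_j$ replaced by zero. For any $y_0$ and $K$,
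$$\mathrm EH=\mathrm E(\Lambda_{\mu_j}H_0)\le\Pr(|\mu_j|>y_0)+\sup_{|y|\le y_0}\mathrm E\{\Lambda_yI(\Lambda_y>K)\}+K\,\mathrm EH_0 .$$
By (C2), we can choose $y_0$ and then $K$ so that the first two terms total at most $\delta$. Given the noise and $(\xi_i)_{i\ne j}$, the event $\theta_j=0$ has probability at least $a^2$. Hence $\mathrm EH_0\le a^{-2}\mathrm E\{HI(\theta_j=0)\}$, which proves (S3).

If $\mathrm EV_k\le0$, then $\sum_j\Pr(d_j=k)\ge a(1-\alpha_k)m$. Applying (S3) to $H=\Pr(d_j=k\mid X)$ gives
$$\sum_j\Pr(\theta_j=0,\ d_j=k)\ge cm .$$
In particular, $\mathrm{EFD}^*\ge cm$.

Now suppose that $\mathrm EV_k=-ym<0$. Change each label $k$ to 0 with probability $y$. Constraint $k$ still holds, $V_{-k}$ is unchanged, and EFD falls by at least $cym$. Next, switch to the rule in (C3) with probability $\bar R/(\rho am)$. If this ratio exceeds one, the first bound in (S4) is trivial. The resulting rule is feasible, so
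$$\mathrm{EFD}^*\le\mathrm{EFD}^*+\bar R-cym+\bar R/(\rho a).$$
This gives the first bound in (S4). The second follows from $\mathrm E|V_k|=2\mathrm E(V_k)_+-\mathrm EV_k$. $\square$

**The two models.** Let $P$ have transition matrix $T$ and
$$G_k=\zeta\delta_0+(1-\zeta)\delta_{kb},\qquad\zeta=\min(\alpha_1,\alpha_{-1})/4,$$
where $b$ is a large constant chosen below. Take $s$ from part 2 of Proposition 1, with $t$ at most a small constant $t_0$.

We obtain $P'$ by a change of basis. This is a classical device for equivalent hidden Markov models (Ito et al. 1992); Example 1 of Alexandrovich et al. (2016) treats a duplicated state. Regard $g_k=\pi_kG_k$ as mass functions on $\{0,\pm b\}$, and put
$$g_0'=s_0g_0,\qquad g_k'=g_k+s_kg_0,\quad k=\pm1 .$$
Write this as $g'=Ng$, where the columns of $N$ sum to one. Define
$$\pi'=N\pi,\qquad G_k'=g_k'/\pi_k',\qquad B=\Pi'^{-1}N\Pi,\qquad J'=B^{-\top}JB^{-1},\qquad T'=\Pi'^{-1}J'.$$
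Then $G'=BG$, $B\mathbf 1=\mathbf 1$, $B^\top\pi'=\pi$ and $B=I+O(t)$. Both margins of $J'$ equal $\pi'$. For small $t_0$, the $G'_k$ are probability distributions, and $T'=T+O(t)$ is a transition matrix with entries at least $a$ and stationary law $\pi'$.

Put $\bar\ell_k=B^\top\ell_k'$ and $\bar r_k=B^\top r_k'$. We have $N^\top T'B=T$, and the same identity holds for the reversed chains. Thus
$$\bar\ell_k=\ell_k,\quad\bar r_k=r_k\quad(k=\pm1),\qquad\bar\ell_0=\ell_0-Us/s_0,\quad\bar r_0=r_0-Ws/s_0. \tag{S5}$$
By these identities and the second inequality in part 2 of Proposition 1, the quantities $\sigma$, $\Delta_{\pm1}$ and $\tilde\kappa$ change only by factors $1+O(t)$. Expanding (S5) also gives
$$\sum_kg_k'(x)\,\bar\ell_k\bar r_k^\top=\sum_kg_k(x)\,\ell_kr_k^\top+g_0(x)\,\mathcal E,\qquad\mathcal E=UQ(s)W^\top/s_0=O(t\kappa). \tag{S6}$$

**Lemma 2.** *The laws of $\mu=(\mu_1,\dots,\mu_m)$ under $P$ and $P'$ are at total variation distance $\mathrm{TV}\le Ct\kappa\sqrt m$. For $k=\pm1$,*
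$$P'(\theta_i=k\mid\mu)=P(\theta_i=k\mid\mu)+s_kZ_i^k+O(t\kappa),$$
*where $cI(\mu_i=0)\le Z_i^k\le CI(\mu_i=0)$. These constants depend only on $a$.*

*Proof.* The sequence $\mu$ is itself a hidden Markov model, and we use the notation of Fact A for it. Bayes' formula gives
$$p_i'(k)=\pi_k'\,u^\top\bar\ell_k,\qquad q_i'(k)=\pi_k'\,\bar r_k^\top v$$
for bounded vectors $u$ and $v$ depending on $i$ and $\mu$. Explicitly, $(Bu)_j=P'(\theta_{i-1}=j\mid\mu_1,\dots,\mu_{i-1})/\pi_j'$, with $u=\mathbf 1$ when $i=1$. The vector $v$ is defined symmetrically.

Let $\tilde p_i=B^\top p_i'$. It is a probability vector with entries at least $a/2$, and (S5) gives $\tilde p_i(k)=\pi_ku^\top\ell_k$. Under $P'$, the conditional law of $\mu_i$ given its past is $\sum_k\tilde p_i(k)G_k$. By (S6),
$$\tilde p_{i+1}^\top=\frac{u^\top\sum_kg_k'(\mu_i)\,\bar\ell_k\bar r_k^\top}{\sum_k\tilde p_i(k)G_k(\mu_i)}=\Phi_i(\tilde p_i)^\top+O(t\kappa),$$
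where $\Phi_i$ is the update under $P$. Since $\tilde p_1=\pi$, Fact A gives $\tilde p_i=p_i+O(t\kappa)$ for all $i$. The two conditional laws of $\mu_i$ therefore have ratio $1+O(t\kappa)$, and Kullback–Leibler divergence $O(t^2\kappa^2)$. The chain rule and Pinsker's inequality prove the first claim.

We have shown that $u^\top\ell_k=p_i(k)/\pi_k+O(t\kappa)$. Symmetrically, $r_k^\top v=q_i(k)/\pi_k+O(t\kappa)$. The posterior under $P'$ is proportional to $g_k'(\mu_i)\,u^\top\bar\ell_k\bar r_k^\top v$. Use (S5) in the numerator and (S6) in the normalizing sum. This gives the second claim, with
$$Z_i^k=\frac{g_0(\mu_i)\,p_i(k)q_i(k)/\pi_k^2}{\sum_jg_j(\mu_i)\,p_i(j)q_i(j)/\pi_j^2}.\qquad\square$$

**Reduction to one constraint.** Choose $k$ with $|s_k|=t$. Name the models $(P^-,P^+)=(P,P')$ if $s_k>0$, and in the opposite order otherwise. Write $R^\pm$ and $\bar R^\pm$ for the excesses of $d$ under them.

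Given $\mu$, the decision $d$ is independent of $\theta$ and has the same law in both models. Let $\bar V^\pm=\mathrm E^\pm(V_k\mid\mu,d)$. By Lemma 2,
$$\bar V^+=\bar V^-+tS+O(mt\kappa),\qquad S=\sum_iZ_i^k\{I(d_i\ne k)-\alpha_k\}\le C_1m. \tag{S7}$$
On $\{\mu_i=0\}$ we have $P^-(\theta_i=0\mid\mu)\ge a^2$. It follows that
$$\mathrm E^-S\ge3c_1m-C_2\,\mathrm E^-(\mathrm{FD}),$$
where $c_1$, $C_1$ and $C_2$ depend only on $a$ and $\alpha_{\pm1}$.

Consider the rule $d_i=\operatorname{sign}(Y_i)I(|Y_i|>b/2)$, and let $\epsilon_b$ be the probability that the first coordinate of $\varepsilon_1$ has modulus at least $b/2$. Under both models, this rule has marginal MDRs at most $\zeta+Ct+\epsilon_b$ and EFD at most $m\epsilon_b$. Choose $b$ large and $t_0$ small so that (C3) holds with strict inequality and $\mathrm{EFD}^*\le c_1m/C_2$. Then choose $M_0$ so that the two moment bounds in (C2) hold strictly. Both models now belong to $\mathcal P_m(T)$.

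If $\bar R^->c_1m/C_2$, both parts of the theorem hold. We may therefore assume the opposite, which gives $\mathrm E^-S\ge c_1m$. Finally, put
$$t=\min\{t_0,\ c_2/(\kappa\sqrt m)\},$$
with $c_2$ so small that $C_1\mathrm{TV}\le c_1/2$.

*Part 2.* By (S7), (S4) and Lemma 2,
$$\bar R^+\ge\mathrm E^+\bar V^+\ge\mathrm E^-\bar V^+-m\,\mathrm{TV}\ge-C\bar R^-+tm(c_1-C\kappa\sqrt m).$$
When $m\kappa^2$ is small enough, $t=t_0$ and the last term is at least $c_1t_0m/2$.

*Part 1.* Let $\Psi=\min\{(\bar V^+)_+,\ C_1tm\}$. By (S7), $\Psi\ge tS-|\bar V^-|-Cmt\kappa$. Using Jensen's inequality and (S4),
$$R^+\ge\mathrm E^+\Psi\ge\mathrm E^-\Psi-C_1tm\,\mathrm{TV}\ge\tfrac12c_1tm-CR^--C\sqrt m. \tag{S8}$$

To absorb the last term, we show that $R(d,P)\ge c\sqrt m$. Condition on $\mu$, $d$ and the states at even sites. The states at odd sites are then independent. At each odd site with $\mu_i=0$, the probability of $\theta_i=1$ lies in $[c,1-c]$. Thus the conditionally centered version $V^\circ$ of $V_1$ is a sum of bounded independent terms. Its conditional variance $\omega$ is at least $c\,\#\{i\text{ odd}:\mu_i=0\}$, and its conditional fourth moment is at most $Cm^2$. Hölder's and Jensen's inequalities give
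$$2\,\mathrm E|V_1|\ge\mathrm E|V^\circ|\ge c\,\mathrm E(\omega^{3/2})/m\ge c\sqrt m .$$
By (S4), $R(d,P)\ge c\sqrt m$. Together with (S8), this gives $\max(R^+,R^-)\ge ctm$, as required.

Lastly, replace the atoms of $G_{\pm1}$ and $G'_{\pm1}$ by narrow smooth densities on the open half-lines. For fixed $m$, the laws of $(\theta,X)$ change arbitrarily little in total variation. Conditions (C2) and (C3) persist. Mixing with the rule in (C3) shows that $\mathrm{EFD}^*$ also changes arbitrarily little. So the bounds hold for such models too. $\square$

### S.4 Proof of Proposition 2

Let $\psi(\mu)=(1,\cos\tau\mu,\sin\tau\mu)^\top$, and let $\mathsf O$ be the matrix with rows $\int\psi^\top dG_k$. By (C2), $\int|\mu|^3dG_k\le6M^3$. For $k=\pm1$ it follows that
$$k\int\sin\tau\mu\,dG_k\ge\frac{\tau}{2M},\qquad\int(1-\cos\tau\mu)\,dG_k\ge\frac12\int\sin^2\tau\mu\,dG_k\ge\frac{\tau^2}{8M^2}. \tag{S9}$$
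Subtracting row 0 from the other rows shows that $|\det\mathsf O|\ge c$. Hence $\varphi=\mathsf O^{-\top}\psi$ is uniformly bounded, $\int\varphi\,dG_k=e_k$, and the coordinates of $\varphi$ sum to one.

For the second model, now define $B_{kj}=\int\varphi_j\,dG_k'$, and put $\bar\ell_k=B^\top\ell_k'$ and $\bar r_k=B^\top r_k'$. The matrix $B$ is bounded, its rows sum to one, and its row 0 is $e_0^\top$.

Let $\eta$ be any bound on $|\chi_P-\chi_{P'}|$ at the points $\{0,\pm\tau\}^3$. Dividing by the characteristic function of the noise shows that the expectations of $\varphi(\mu_1)\varphi_j(\mu_2)\varphi(\mu_3)^\top$ under $P$ and $P'$ differ by $O(\eta)$. Conditioning on $\theta_2$ gives
$$\ell_jr_j^\top=\sum_kw_{jk}\,\bar\ell_k\bar r_k^\top+O(\eta),\qquad w_{jk}=\pi_k'B_{kj}/\pi_j. \tag{S10}$$
Here $w_{\pm1,0}=0$ and $w_{00}\ge a$. Summing all entries gives $\sum_kw_{jk}=1+O(\eta)$. The moments of adjacent pairs give in the same way
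$$B^\top J'B=J+O(\eta). \tag{S11}$$

Let $\Omega=(w_{jk})_{j,k=\pm1}$. We claim that, for $\eta$ below a constant,
$$|\Omega^{-1}|\le2\quad\Longrightarrow\quad|w_{0,1}|+|w_{0,-1}|\le C\eta/\kappa. \tag{S12}$$
Put $s^\top=(w_{0,1},w_{0,-1})\,\Omega^{-1}$, which is bounded. Eliminating the terms $k=\pm1$ from (S10) gives
$$\ell_0r_0^\top-\sum_{k=\pm1}s_k\ell_kr_k^\top=w_{00}\,\bar\ell_0\bar r_0^\top+O(\eta). \tag{S13}$$
Summing entries shows that $s_0=w_{00}+O(\eta)\ge a/2$.

Consider the quadratic map $\Gamma(A)=(\mathbf 1^\top A\mathbf 1)A-A\mathbf 1\mathbf 1^\top A$. It is Lipschitz on bounded sets. For vectors $x_k,y_k$ whose entries sum to one,
$$\Gamma\Big(\sum_k\lambda_kx_ky_k^\top\Big)=\sum_{j<k}\lambda_j\lambda_k(x_j-x_k)(y_j-y_k)^\top. \tag{S14}$$
Apply $\Gamma$ to (S13). The left side becomes $-UQ(s)W^\top$, and the right side becomes $O(\eta)$. Part 1 of Proposition 1 now gives $|s|\le C\eta/\kappa$, which proves (S12).

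Suppose that the proposition fails. By compactness, there are convergent sequences of pairs $(P,P')$ with $\eta/\kappa\to0$ and $D(P,P')\to0$ whose two limits differ. In the limit, the characteristic functions of $\mu_1$ agree near zero. They are analytic in a strip by (C2), so the limits satisfy $\sum_k\pi_kG_k=\sum_k\pi_k'G_k'$. Restricting to the two open half-lines gives
$$\pi_k'G_k'=\pi_kG_k+h_k\delta_0,\qquad k=\pm1,$$
for some numbers $h_k$.

Along the sequences, therefore, $\Omega\to I$ and $w_{0k}\to h_k/\pi_0$. By (S12), $h_k=0$. The limits thus have the same $\pi$ and the same $G_k$. Then $B\to I$, and (S11) shows that they have the same $T$. This is a contradiction. $\square$

### S.5 Proof of Theorem 2

The next lemma shows that the oracle is essentially local. Its proof uses the two-copy exchange argument of van den Berg (1993), with IC streams as the meeting points.

**Lemma 3.** *Under (C1) there are numbers $\beta(L)\to0$ such that, for all $P\in\mathcal P$, all $k$ and all $L<i\le m-L$,*
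$$\mathrm E\big|\Pr(\theta_i=k\mid X)-\Pr(\theta_i=k\mid X_{i-L},\dots,X_{i+L})\big|\le\beta(L).$$
*For independent noise with any density, one may take $\beta(L)=C\gamma^L$.*

*Proof.* The last statement follows from Fact A. For the first, let $\mathcal I$ be either $\{1,\dots,m\}$ or the window $\{i-L,\dots,i+L\}$. Given $X_{\mathcal I}$, the law of $\xi_{\mathcal I}$ has a density with respect to a product measure, and this density is a product of nearest-neighbor factors. Hence
$$H=\Pr(\theta_i=k\mid X_{\mathcal I},\xi_{i-L},\xi_{i+L})$$
is the same random variable for both choices of $\mathcal I$. It suffices to show that $H$ is close to $H_{\mathcal I}=\Pr(\theta_i=k\mid X_{\mathcal I})$ for each choice.

Let $\xi^\dagger$ be a conditionally independent copy of $\xi$ given $X_{\mathcal I}$. Call $j$ a *meeting site* if $\theta_j=\theta_j^\dagger=0$. At such a site $\xi_j=\xi_j^\dagger=(0,0)$. Let $\mathcal A$ be the event that both $(i-L,i)$ and $(i,i+L)$ contain a meeting site.

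On $\mathcal A$, exchange the two copies between the nearest meeting sites on either side of $i$. This preserves their joint conditional law and the set of meeting sites, and it leaves $H$ unchanged. The event $\mathcal A$ thus contributes zero to the middle expression in
$$\mathrm E(H-H_{\mathcal I})^2=\mathrm E\big[H\{I(\theta_i=k)-I(\theta_i^\dagger=k)\}\big]\le\Pr(\mathcal A^c).$$

It remains to bound $\Pr(\mathcal A^c)$. Let $\lambda_j=\Pr(\theta_j=0\mid X_{\mathcal I},\xi_{\mathcal I\setminus\{j\}})$, and define $\lambda_j^\dagger$ likewise. Fix $\delta>0$ and put $u=\min(1,\delta/K_\delta)$. Since $\Pr(\lambda_j\le u,\theta_j=0)\le u$, (S3) gives $\Pr(\lambda_j\le u)\le2\delta$. The same holds for $\lambda_j^\dagger$.

Consider the $\lfloor L/2\rfloor$ sites $i+1,i+3,\dots$ in $(i,i+L)$. By Markov's inequality, with probability at least $1-8\delta$, at least half of them have $\lambda_j\lambda_j^\dagger\ge u^2$. Given $X_{\mathcal I}$ and both copies at all other sites, they are meeting sites independently, with probabilities $\lambda_j\lambda_j^\dagger$. Treating the left side in the same way,
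$$\Pr(\mathcal A^c)\le16\delta+2(1-u^2)^{\lfloor L/2\rfloor/2}.$$
Let $L\to\infty$ and then $\delta\to0$. $\square$

**Lemma 4.** *Let $P\in\mathcal P_m$ and $P'\in\mathcal P$, with $\|\nu_L(P)-\nu_L(P')\|\le u$. Then*
$$\bar R(d^{L,P'},P)\le Cm\{u+\beta(L)+L/m\}.$$

*Proof.* Write $h$ for the term in braces. We may assume that $h$ is small. Any rule $d$ defines a window rule: average, over $L<i\le m-L$, the conditional laws under $P$ of $d_i$ given the window around $i$. By Lemma 3, the per-stream expectations of $(\mathrm{FD},V_1,V_{-1})$ change by $O(h)$. This remains true when the window rule is evaluated under $\nu_L(P')$.

Apply this construction to the oracle and to the rule in (C3). Mix the two window rules, giving weight $Ch$ to the second. The mixture is feasible under $\nu_L(P')$, and its false discovery probability is at most $\mathrm{EFD}^*/m+Ch$. By optimality, $d^{L,P'}$ has the same two properties. Passing back to $\nu_L(P)$ and including the $2L$ boundary streams costs $O(mh)$. $\square$

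*Part 1.* By Fact B, $\mathrm E\widehat D(P_m)\le Cm^{-1/2}$, so $D(\widehat P,P_m)=O_p(m^{-1/2})$. Fix $L$. All models within $D$-distance $L/\sqrt m$ of $\widehat P$ are within $o_p\{\kappa(T_m)\}$ of $P_m$. By Proposition 2, $L$ passes the test in step 2 with probability tending to one. Since $L_m\to\infty$, it follows that $\widehat L\to\infty$ in probability.

With probability tending to one, we therefore have $D(P_m,\widehat P)\le\widehat L/\sqrt m$. Steps 2 and 3 then give
$$\|\nu_{\widehat L}(P_m)-\nu_{\widehat L}(\widetilde P)\|\le2/\widehat L .$$
By Lemma 4, the marginal excess of the selected candidate, regarded as a fixed rule, is $o_p(m)$.

To account for the selection, use Fact B again. The variances of FD and $V_{\pm1}$, summed over all candidate rules, total at most
$$CmL_m\sum_{l\le L_m}\#\mathcal N_l\le Cm^{3/2}.$$
So all these counts are simultaneously within $O_p(m^{3/4})$ of their means. The counts are bounded by $m$, and hence $R(\widehat d,P_m)=o(m)$.

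Positivity of the noise density entered this argument only through Lemma 3. For independent noise it is therefore not needed.

*Part 2.* If $m\kappa(T_m)^2\to\infty$, part 1 applies to every sequence drawn from $\mathcal P_m(T_m)$, so the supremum is $o(m)$. Otherwise, $m\kappa(T_m)^2$ is bounded along a subsequence. Along it, Theorem 1 gives a lower bound proportional to $m$. $\square$

### S.6 Proof of Theorem 3

**The rule.** Let $f_k$ be the density of $X_i$ given $\theta_i=k$, and put
$$\operatorname{dist}(P,P')=|T-T'|+\max_k\int|f_k-f_k'|.$$
Truncate the shifts at $C\log m$ and split their range into intervals of length $1/(2C_0)$. On each interval, expand $f_0(\cdot-\mu\mathbf 1)$ in $\mu$ to order $C\log m$. This determines $f_k$, within a small multiple of $1/m$ in $L^1$, from $O(\log^2m)$ bounded local moments, each rounded to a negative power of $m$. Hence $\mathcal P$ has a $1/m$-net $\mathcal N\subset\mathcal P$ for dist, with $\log\#\mathcal N\le C\log^3m$.

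Following Yatracos (1985), let $\mathcal Y$ consist of the sets $\{f_k>f_k'\}$ for pairs of models in $\mathcal N$. Use as test functions the 27 exponentials from Subsection S.4, together with
$$I(X_2\in A)\,e^{\sqrt{-1}\,zY_3},\qquad A\in\mathcal Y,\ z\in\{0,\pm\tau\}.$$
Let $P'\in\mathcal N$ minimize the largest difference between the model means and the empirical means of these functions. Put $\check d=d^{L,P'}$ with $L=\lceil C\log m\rceil$, so that $\beta(L)\le C/m$.

Let $\eta$ be the largest difference between the test function means under $P$ and $P'$. Fact C and a union bound give $\mathrm E\eta\le Cm^{-1/2}\log^{3/2}m$. With $\kappa_*=\min(\kappa,\tilde\kappa)>0$, we shall show that
$$\operatorname{dist}(P,P')\le C(\eta/\kappa_*+1/m). \tag{S15}$$
We may assume that $\eta\le c_3\kappa_*$ for a small constant $c_3$. We keep the notation of Subsection S.4.

**Separating the two directions.** Put $\bar\kappa=|\bar\ell_1-\bar\ell_{-1}|\,|\bar r_1-\bar r_{-1}|$ and $\lambda=w_{1,1}-w_{-1,1}$. Taking row and column sums in (S10) for $j=\pm1$ gives
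$$\ell_1-\ell_{-1}=\lambda(\bar\ell_1-\bar\ell_{-1})+O(\eta),\qquad r_1-r_{-1}=\lambda(\bar r_1-\bar r_{-1})+O(\eta).$$
Thus $\lambda^2\bar\kappa\ge\tilde\kappa/2$. Since $\lambda$ is bounded, $\bar\kappa\ge c\tilde\kappa$.

Applying (S14) to (S10) gives $|w_{j,1}(1-w_{j,1})|\le C\eta/\bar\kappa$ for $j=\pm1$. So each $w_{j,1}$ is within $C\eta/\bar\kappa$ of 0 or 1. If both were near the same value, we would have
$$\tilde\kappa/2\le\lambda^2\bar\kappa\le C\eta^2/\bar\kappa\le Cc_3^2\tilde\kappa,$$
which is false for small $c_3$. Hence $\Omega$ is within $C\eta/\tilde\kappa$ of a permutation matrix, and (S12) applies.

Since the rows of $B$ sum to one, $B$ is within $C\eta/\kappa_*$ of a permutation matrix that fixes state 0. That permutation cannot exchange the states $\pm1$, because $\int\psi\,dG_k'=\sum_jB_{kj}\int\psi\,dG_j$ and both models satisfy (S9). Therefore $B=I+O(\eta/\kappa_*)$, and (S11) gives $|T'-T|\le C\eta/\kappa_*$.

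**The densities.** For $A\in\mathcal Y$, let $v=(\int_Af_k)_k$ and $v'=(\int_Af_k')_k$. Comparing the expectations of $I(X_2\in A)\varphi(\mu_3)^\top$ gives $v^\top J=v'^\top J'B+O(\eta)$. By (S11),
$$(v-B^{-1}v')^\top J=O(\eta).$$
Since $\sigma_{\min}(J)\ge a\sigma\ge c\kappa_*$, we obtain $|v-v'|\le C\eta/\kappa_*$.

Let $f_k^\circ$ belong to a net point within $1/m$ of $P$, and take $A=\{f_k^\circ>f_k'\}$. Then
$$\int|f_k-f_k'|\le\frac1m+2\int_A(f_k^\circ-f_k')\le\frac3m+2|v_k-v_k'|,$$
which proves (S15).

**The excess.** We have $\|\nu_L(P)-\nu_L(P')\|\le CL\operatorname{dist}(P,P')$. By Lemma 4 and (S15), the marginal excess of the selected candidate has expectation at most $C\sqrt m\,(\log m)^{5/2}/\kappa_*$.

For each fixed candidate, changing one stream changes each count by at most $CL$. By Fact C, the largest deviation of any candidate's counts from their means has expectation at most
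$$CL\sqrt{m\log(2\#\mathcal N)}\le C\sqrt m\,(\log m)^{5/2}.$$
Adding the two bounds and using $\kappa_*\le C$ completes the proof. $\square$
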